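\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{times}

\newcommand{\R}{\mathbb R}
\newcommand{\gep}{\varepsilon}
\newcommand{\Hs}{{\mathcal H}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\numberwithin{equation}{section}

\begin{document}

\title{$C^1$-solutions of the infinity Laplace equation: sharp $C^{1,1/2}$ regularity in the plane and under semiconcavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soravia introduced $C^1$-solutions of the Aronsson equation in order to use them as control Lyapunov functions. We study how far this class extends beyond classical solutions for the Hamiltonian $H(p)=|p|$. In the plane, and in every dimension under a one sided condition satisfied by semiconcave and by quasiconvex functions, a nonconstant $C^1$-solution on a connected open set has no singular points, its Hamiltonian is locally Lipschitz continuous, and its gradient is locally $1/2$-H\"older continuous. The estimates do not depend on the dimension. We show by explicit examples that the exponent $1/2$ is optimal in every dimension $n\geq2$, even in an a priori estimate for real analytic solutions. Finally, on a bounded $C^1$ domain, the continuous boundary data that admit a $C^1$-solution form a closed nowhere dense set. For $n\geq3$ this last result uses a recent interior gradient estimate for infinity harmonic functions.
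\end{abstract}

\bigskip\noindent\emph{2020 Mathematics Subject Classification:}\enspace Primary 35J94; Secondary 35B65, 35D40, 93D30.

\section{Introduction}

This note is about the size of a class of weak solutions of the Aronsson equation (AE)
$$-\nabla\left(H(x,\nabla U(x))\right)\cdot H_p(x,\nabla U(x))=0.$$
A classical solution keeps $H(x_t,\nabla U(x_t))$ constant along the closed loop dynamics $\dot x_t=-H_p(x_t,\nabla U(x_t))$, while a viscosity solution need not. Soravia \cite{so} introduced the intermediate notion of {\it $C^1$-solution}, in which (AE) is read as a transport equation for the function $H(x,\nabla U(x))$. He proved that $C^1$-solutions are absolute minimizers. He also used them, and the corresponding supersolutions, as Lyapunov functions, which provide a continuous feedback outside the singular set
$$\Hs=\{x:H(x,\nabla U(x))=0\}.$$
The definition asks only for a continuous gradient, but the explicit $C^1$-solutions found in \cite{so} are classical. One would therefore like to know how rough a $C^1$-solution and its feedback can be, and how often such a solution exists.

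We study these questions for the control system $\dot x_t=a_t$, $|a_t|\leq1$, in $\R^n$, $n\geq2$. Here $H(p)=|p|$ and (AE) is the infinity Laplace equation. Let $U$ be a nonconstant $C^1$-solution in a connected open set $\Omega$. If $n=2$ we assume nothing more. If $n\geq3$ we assume a qualitative one sided condition, called (S) below. It holds if $U$ is locally semiconcave or semiconvex, if its sublevel sets are convex, or if $U\in C^{1,\alpha}_{loc}$ for some $\alpha>1/2$. We prove in Theorem \ref{thmmain} that $\Hs$ is empty and that
\begin{equation}\label{eqmain}
\left|\log\frac{|\nabla U(x)|}{|\nabla U(y)|}\right|\leq C\,\frac{|x-y|}R,\qquad
|\nabla U(x)-\nabla U(y)|\leq C\,|\nabla U(z)|\left(\frac{|x-y|}R\right)^{1/2}
\end{equation}
whenever $B_R(z)\subset\Omega$ and $x,y\in B_{R/2}(z)$. The constant $C$ is absolute. In particular it depends neither on $n$ nor on a semiconcavity constant. Under the same assumptions it follows that the feedback is locally $1/2$-H\"older continuous, that the Hamiltonian is constant along {\it every} closed loop trajectory, and that entire solutions are affine.

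We then show that one can go no further. For every $n\geq2$ there is a locally semiconvex $C^1$-solution whose gradient is exactly $1/2$-H\"older continuous and whose closed loop trajectories branch. It is a limit in $C^1_{loc}$ of real analytic solutions (Theorem \ref{thmsharp}). Hence $1/2$ is also the optimal exponent in interior a priori estimates for classical infinity harmonic functions, in every dimension, and these functions obey no interior Hessian bound in terms of their $C^1$ norm.

Our last result limits the reach of the theory. On a bounded $C^1$ domain, the absolute minimizer is {\it not} a $C^1$-solution for an open and dense set of continuous boundary data (Theorem \ref{thmgeneric}). This statement does not need (S), but for $n\geq3$ it uses the gradient estimate of the preprint \cite{oai}. We do not know whether (\ref{eqmain}) holds without (S) when $n\geq3$, and we do not treat Hamiltonians depending on $x$.

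The rigidity of classical infinity harmonic functions was discovered by Aronsson \cite{ar}. He showed in the plane that a nonconstant $C^2$ solution has no critical points and that entire $C^2$ solutions are affine. In higher dimension, Evans \cite{ev} obtained a Harnack inequality for $|\nabla U|$ for smooth solutions by differentiating the equation, and Yu \cite{yu} excluded critical points for $C^2$ solutions. Classical rigidity is taken up again in the recent preprint \cite{cr}, which also exploits the relation between $\nabla\log|\nabla U|$ and the curvature of the trajectories. For $C^2$ solutions we do not claim as new the absence of critical points, the first estimate in (\ref{eqmain}) or the Liouville property. Our contribution is to reach (\ref{eqmain}) from the definition in \cite{so}, with no derivative of $|\nabla U|$ and no uniqueness of trajectories at our disposal, and to identify the sharp exponent.

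For general viscosity solutions the exponent cannot exceed $1/3$, by an example of Aronsson \cite{ar2}. In the plane they are $C^1$ by Savin \cite{sa} and $C^{1,\alpha}$ by Evans and Savin \cite{es}. Xu \cite{xu} recently reached $\alpha=1/3$, see also Brustad \cite{br}. For $n\geq3$, an estimate with a nonexplicit $\alpha>0$ is given in \cite{oai}. The planar trajectories are related to the inverse mean curvature flow, see Koch, Zhang and Zhou \cite{kzz}, Moser \cite{mo} and \cite{xu}. These are the works closest to our planar case. The first estimate in (\ref{eqmain}) corresponds to the interior gradient bound of Huisken and Ilmanen \cite{hi} for that flow, and estimates of order $1/2$ occur in \cite{xu} as a step towards the exponent $1/3$. Our proofs do not use this theory. They rest on a two point maximum principle, in the spirit of Huisken's distance comparison \cite{hu}, for a function modelled on a kernel of Bergman and Schiffer \cite{bs}.

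The paper is organized as follows. Section 2 sets up the problem and describes $C^1$-solutions through their trajectories. In Section 3 we prove a second order viscosity inequality for the Hamiltonian. In Section 4 we derive the regularity estimates from it. Section 5 contains the examples and the result on the Dirichlet problem.

\section{$C^1$-solutions and their trajectories}

Let $\Omega\subset\R^n$, $n\geq2$, be open and connected. For $U\in C^1(\Omega)$ we set
$$V=|\nabla U|,\qquad \Hs=\{V=0\},\qquad \nu=\nabla U/V\quad\hbox{in }\Omega\backslash\Hs.$$
For a $C^2$ function $\Phi$ we write $\Phi_\nu=\nabla\Phi\cdot\nu$, $\Phi_{\nu\nu}=D^2\Phi\,\nu\cdot\nu$ and $\Delta_\infty\Phi=D^2\Phi\,\nabla\Phi\cdot\nabla\Phi$. The feedback is $-\nu$. It is convenient to reverse time, and we call {\it trajectory} any solution in $\Omega\backslash\Hs$ of
\begin{equation}\label{eqhd}
\dot x_t=\nu(x_t).
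\end{equation}
A trajectory is {\it conservative} if $V$ is constant on it. In that case $U(x_t)-U(x_s)=(t-s)V(x_0)$.

For $H(p)=|p|$, the four viscosity inequalities in \cite[Definition 3.4]{so} amount to the following.
\begin{defin}\label{defone}
A function $U\in C^1(\Omega)$ is a $C^1$-solution if $q\cdot\nabla U(x)=0$ for every $x\in\Omega\backslash\Hs$ and every $q$ in the viscosity subdifferential or superdifferential of $V$ at $x$.
\end{defin}
The notion is invariant under similarities of $\R^n$ and under $U\mapsto aU+b$, $a,b\in\R$. Part (ii) of the next statement is in \cite[Proposition 3.7]{so}, and part (i) refines \cite[Corollary 3.5]{so}.

\begin{prop}\label{proptraj}
Let $U\in C^1(\Omega)$.
\begin{itemize}
\item[(i)] $U$ is a $C^1$-solution if and only if for every $x_o\in\Omega\backslash\Hs$ there is a conservative trajectory, defined for small $|t|$, with $x_0=x_o$. Such a trajectory can then be continued, as a conservative one, as long as it does not reach $\partial\Omega$.
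\item[(ii)] A $C^1$-solution is infinity harmonic, i.e. a viscosity solution of $-\Delta_\infty U=0$.
\item[(iii)] Let $V$ be locally Lipschitz continuous. Then $U$ is a $C^1$-solution if and only if $\nabla V\cdot\nabla U=0$ a.e., and in this case every trajectory is conservative.
\end{itemize}
\end{prop}
\begin{proof}
(i) Suppose that $x_t$ is conservative and that $q$ is in the subdifferential of $V$ at $x_0$. Then $0\geq t\,q\cdot\nu(x_0)+o(t)$ for both signs of $t$, so $q\cdot\nu(x_0)=0$. The superdifferential is treated in the same way.

Conversely, let $U$ be a $C^1$-solution. We use two classical facts about a continuous vector field $F$. First, if $\varphi$ is continuous and $q\cdot F\leq0$ for all $q$ in its subdifferential, then from each point there starts an integral curve on which $\varphi$ does not exceed its initial value \cite[Chapter 4]{clsw}. Second, the set of points reached by integral curves at a given small time from a given point is connected, by Kneser's theorem \cite[Chapter II]{ha}. We apply them to $F=\nu$ and $\varphi=\pm V$. For every $x$ near $x_o$ and every small $\tau>0$, they give a trajectory with $x_0=x$ and $V(x_\tau)=V(x)$. We concatenate such arcs on a fixed small time interval, starting from $x_o$, and let $\tau\to0$. By Ascoli's theorem we obtain a conservative trajectory for $t\geq0$. For $t\leq0$ we use $F=-\nu$. A conservative trajectory cannot run into $\Hs$, so the construction can be restarted at any endpoint that lies in $\Omega$.

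(ii) Let $U-\Theta$ have a local maximum at $x_o\notin\Hs$, with $\Theta\in C^2$. Along a conservative trajectory, as $t\to0+$,
$$tV(x_o)\leq\Theta(x_t)-\Theta(x_o)\leq tV(x_o)+\tfrac12t^2\Theta_{\nu\nu}(x_o)+o(t^2).$$
Hence $\Delta_\infty\Theta(x_o)\geq0$. This is trivially true if $x_o\in\Hs$. For minima we consider $-U$.

(iii) The condition is necessary by Rademacher's theorem. If it holds and $\chi_\gep$ is a standard mollifier, then
$$\nabla U(x)\cdot\nabla(V*\chi_\gep)(x)=\int(\nabla U(x)-\nabla U(y))\cdot\nabla V(y)\,\chi_\gep(x-y)\,dy\to0$$
locally uniformly. Integrating along any trajectory we see that it is conservative. We conclude by Peano's theorem and (i).
\end{proof}

We say that $U$ satisfies (S) at a point $x_o\notin\Hs$ if, for at least one choice of the sign,
\begin{equation}\tag{S}
\limsup_{h\to0,\ h\perp\nabla U(x_o)}\ \pm\,\frac{U(x_o+h)-U(x_o)}{|h|^{3/2}}\leq0.
\end{equation}
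We say that $U$ satisfies (S) if this holds at every point of $\Omega\backslash\Hs$. The sign may change from point to point, and no uniformity is required. The condition is clear if $U$ is locally semiconcave, locally semiconvex, or in $C^{1,\alpha}_{loc}$ with $\alpha>1/2$. It also holds if $U$ has convex sublevel sets, since then $U\geq U(x_o)$ on the tangent hyperplane.

\begin{exa}
Aronsson's function $x_1^{4/3}-|x_2|^{4/3}$ is a locally semiconcave viscosity solution in $\{x_1>0\}$. Its gradient is only $1/3$-H\"older continuous and $V$ is not locally Lipschitz. Thus (S) alone gives neither of the estimates (\ref{eqmain}). The gain of regularity will come from Definition \ref{defone}.
\end{exa}

\section{A second order inequality for the Hamiltonian}

If $U$ is a smooth solution, we can differentiate $\nabla V\cdot\nabla U=0$ in the direction $\nu$. Since $D^2U\,\nu=\nabla V$, we find
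$$V\,V_{\nu\nu}+|\nabla V|^2=0.$$
In this section we show that one half of this identity survives in the viscosity sense. The term containing $\Lambda$ below will allow test functions that depend on $U$ itself.

\begin{thm}\label{thmkey}
Let $U$ be a $C^1$-solution, $x_o\in\Omega\backslash\Hs$ and $P(x)=U(x_o)+\nabla U(x_o)\cdot(x-x_o)$. Let $\Phi$ be of class $C^2$ and $\Lambda\geq0$ be such that
\begin{equation}\label{eqtouch}
\Phi(x_o)=V(x_o),\qquad V\geq\Phi-\Lambda|U-P|\quad\hbox{near }x_o.
\end{equation}
Then $\Phi_\nu(x_o)=0$. If moreover $\nabla\Phi(x_o)\neq0$, and either $n=2$ or (S) holds at $x_o$, then
\begin{equation}\label{eqkey}
\Phi\,\Phi_{\nu\nu}+|\nabla\Phi|^2\leq0\quad\hbox{at }x_o.
\end{equation}
\end{thm}

The first assertion follows from Definition \ref{defone}, because $U-P=o(|x-x_o|)$ and so $\nabla\Phi(x_o)$ belongs to the subdifferential of $V$. For the second one we rescale so that
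$$U(x_o)=0,\qquad V(x_o)=|\nabla\Phi(x_o)|=1,$$
and we suppose by contradiction that
$$\mu:=-\Phi_{\nu\nu}(x_o)<1.$$
The two cases need different arguments. In the first we compare $U$ with the angle around an axis. In the second we use the fact that conservative trajectories with different values of $V$ are ordered.

\begin{proof}[Proof when (S) holds at $x_o$]
Replacing $U$ by $-U$ if needed, we assume that (S) holds with the plus sign. After a rigid motion, $x_o=e_1$, $\nu(x_o)=e_2$ and $\nabla\Phi(x_o)=-e_1$. We use the cylindrical coordinates
$$x=(\rho\cos\theta,\rho\sin\theta,z),\qquad h=(\rho-1,z)\in\R^{n-1},$$
in which $x_o$ is the point $\theta=0$, $h=0$. Let $\phi=U-\theta$. Then $\phi=o(|\theta|+|h|)$, and (S) says that $\phi(0,h)\leq o(|h|^{3/2})$.

The function $\Phi-1/\rho$ vanishes at $x_o$ together with its gradient, and its second derivative in $\theta$ there is $1-\mu>0$. Moreover $|P-\theta|\leq|h||\theta|+|\theta|^3$. By (\ref{eqtouch}) and Young's inequality there are $\kappa\in(0,1]$ and $M\geq1$ such that, near $x_o$,
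$$\rho V\geq1+4\kappa\theta^2-M|h|^2-M|\phi|.$$
Since $\rho$ and $U_\theta$ are close to $1$, we also have $\rho V=(U_\theta^2+\rho^2|\nabla_hU|^2)^{1/2}\leq U_\theta+|\nabla_hU|^2$. Therefore
\begin{equation}\label{eqhj}
\phi_\theta+|\nabla_h\phi|^2\geq4\kappa\theta^2-M|h|^2-M|\phi|\quad\hbox{near }x_o.
\end{equation}

{\it Step 1.} Let $\gep=10^{-5}\kappa$ and $b=s^2+|h|^2/s^2$. We claim that, for all small $s>0$,
$$\phi\leq W:=\kappa\theta^3+\gep(s-\theta)\,b\quad\hbox{in }Q=\{-s\leq\theta\leq0,\ |h|\leq s\}.$$
On $\{\theta=0\}$ we have $W=\gep(s^3+|h|^2/s)\geq\gep|h|^{3/2}\geq\phi$. On $\{|h|=s\}$ we have $W\geq\gep s-\kappa s^3$, while $\phi=o(s)$. So if the claim fails, $e^{M\theta}(\phi-W)$ attains a positive maximum over $Q$ at a point with $\theta<0$ and $|h|<s$. At that point
$$\nabla_h\phi=\nabla_hW,\qquad\phi_\theta\leq W_\theta-M(\phi-W),\qquad|\phi|\leq|W|+(\phi-W),$$
and (\ref{eqhj}) gives $W_\theta+|\nabla_hW|^2\geq4\kappa\theta^2-M|h|^2-M|W|$. On the other hand, in $Q$,
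$$W_\theta=3\kappa\theta^2-\gep b,\quad|\nabla_hW|^2\leq16\gep^2b,\quad|h|^2\leq s^2b,\quad|W|\leq\kappa s\theta^2+2\gep sb.$$
We arrive at $0\geq\kappa(1-Ms)\theta^2+(\gep-16\gep^2-Ms^2-2M\gep s)\,b$, which is false for small $s$.

{\it Step 2.} In the thinner cylinder $Q'=\{-s\leq\theta\leq0,\ |h|\leq100s^2\}$, Step 1 gives
\begin{equation}\label{eqstep}
\phi\leq\kappa\theta^3+\kappa s^3/2.
\end{equation}
For $0<\sigma\leq s^2$ consider $\Theta=f(\theta)+\psi(h)$, where
$$f(\theta)=\theta+\frac\kappa4(s^2\theta-s\theta^2),\qquad\psi(h)=\beta\,(|h|^2+\sigma^2)^{3/4},\qquad\beta=\frac\kappa{1000}.$$
We have $f(\theta)-\theta\geq-\kappa s^3/2$ on $[-s,0]$, and $\psi\geq\kappa s^3$ for $|h|=100s^2$. Hence (\ref{eqstep}) implies $U\leq\Theta$ on the face $\theta=-s$ and on the lateral boundary of $Q'$. The same holds on the face $\theta=0$ by (S), if $s$ is small. A direct computation gives
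$$\Delta_\infty\Theta=\rho^{-4}f'^2f''-\rho^{-3}f'^2\psi_\rho+D^2\psi\,\nabla\psi\cdot\nabla\psi,$$
where $\psi$ is differentiated as a function of $h$. Here $f''=-\kappa s/2$. With $R=(|h|^2+\sigma^2)^{1/2}\leq121s^2$ we have
$$|\nabla\psi|\leq\tfrac32\beta R^{1/2}\leq\frac{\kappa s}{50},\qquad D^2\psi\,\nabla\psi\cdot\nabla\psi\leq\left(\tfrac32\beta\right)^3R^{1/2}\leq\frac{\kappa s}{50}.$$
As $\rho$ and $f'$ are close to $1$, we get $\Delta_\infty\Theta<0$ in $Q'$ for small $s$, independently of $\sigma$. By Proposition \ref{proptraj}(ii), $U-\Theta$ has no interior maximum, so $U\leq\Theta$ in $Q'$. Letting $\sigma\to0$ we obtain $U\leq f(\theta)$ for $h=0$, $-s\leq\theta\leq0$, with equality at $\theta=0$. Then $1=U_\theta(x_o)\geq f'(0)=1+\kappa s^2/4$, a contradiction.
\end{proof}

\begin{proof}[Proof when $n=2$]
Choose orthonormal coordinates $(t,y)$ with $x_o=0$, $\nu(0)=e_1$ and $\nabla\Phi(0)=e_2$. Then (\ref{eqtouch}) becomes
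\begin{equation}\label{eqplane}
V(t,y)\geq1+y-\frac\mu2t^2-\Lambda|U(t,y)-t|+o(t^2+|y|).
\end{equation}
Fix $a>0$ so small that, in $[-a,a]^2$,
$$U_t>0,\qquad|U_y/U_t|\leq1/10,\qquad V\geq1+y-(|t|+|y|)/10.$$
In this square the trajectories are the graphs of the solutions of $y'=U_y/U_t$. Through each point with $|y|\leq a/2$ there is a conservative one defined on all of $[-a,a]$. For $|t|\leq a$ and $1\leq c\leq1+a/10$ let
$$\Gamma(t,c)=\max\{y\in[-a,a]:V(t,y)\leq c\}.$$
A conservative trajectory through the origin and the lower bound on $V$ show that $-a/10\leq\Gamma\leq a/4$. Hence $V(t,\Gamma(t,c))=c$. They also give $\Gamma(0,1)=0$ and $0\leq\Gamma(0,c)\leq2(c-1)$.

The graph of $\Gamma(\cdot,c)$ is touched from below, at each of its points, by a conservative trajectory. So $\Gamma(\cdot,c)$ is $1/10$-Lipschitz and solves the differential equation at its points of differentiability. It follows that its graph is itself a conservative trajectory. As a function of $c$, $\Gamma$ is strictly increasing and right continuous. In particular $\Gamma(\cdot,c)\to\Gamma(\cdot,1)$ uniformly as $c\to1+$.

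{\it Step 1.} We claim that, for all $c>1$ close enough to $1$,
\begin{equation}\label{eqband}
V\leq c\quad\hbox{in }D_c=\{|t|\leq a,\ \Gamma(t,1)\leq y\leq\Gamma(t,c)\}.
\end{equation}
Suppose that $c'=\max_{D_c}V>c$. A conservative trajectory through a maximum point cannot meet the two graphs that bound $D_c$. Across a short arc of it, the increment of $U$ equals $c'$ times the length of the arc, and it is at most $c'$ times the length of the chord. The trajectory is therefore a segment.

Thus, if the claim fails, there are affine functions $\ell_k>\Gamma(\cdot,1)$ that converge to $\Gamma(\cdot,1)$ and whose graphs are conservative trajectories. Then $\Gamma(\cdot,1)$ is affine, hence zero, so that $U(t,0)=t$ and $U_y(t,0)=0$. Let $d_k=\ell_k(0)$. We have $0<\ell_k\leq2d_k$ on $[-a,a]$, and $V\geq1+d_k/2$ on the graph of $\ell_k$. This leads to the contradiction
$$2a(1+d_k/2)\leq U(a,\ell_k(a))-U(-a,\ell_k(-a))=2a+o(d_k).$$
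We now fix $c_1>1$ such that $c_1\mu<1$ and (\ref{eqband}) holds for $1<c<c_1$.

{\it Step 2.} We claim that $\Gamma$ is convex in $t$ and that, in the sense of distributions,
\begin{equation}\label{eqheat}
c_1\,\partial_t^2\Gamma+\partial_c\Gamma\geq2\quad\hbox{in }(-a,a)\times(1,c_1).
\end{equation}
Fix $c\in(1,c_1)$ and $0\leq\chi\in C_c^\infty(-a,a)$. For small $\gep>0$ the graph of $\Gamma(\cdot,c)-\gep\chi$ lies in $D_c$ and has the same endpoints as that of $\Gamma(\cdot,c)$. Computing the increment of $U$ along the two graphs we find
$$c\int\sqrt{1+\Gamma_t^2}\,dt\leq\int V(t,\Gamma-\gep\chi)\sqrt{1+(\Gamma_t-\gep\chi')^2}\,dt.$$
By (\ref{eqband}) this implies
\begin{equation}\label{eqvar}
0\leq\int\frac{c-V(t,\Gamma-\gep\chi)}\gep\,dt\leq-c\int\frac{\Gamma_t\,\chi'}{\sqrt{1+\Gamma_t^2}}\,dt+O(\gep).
\end{equation}
Hence $\Gamma_t$ is nondecreasing in $t$. Since $p\mapsto p-p/\sqrt{1+p^2}$ is nondecreasing too, the right hand side of (\ref{eqvar}) is at most $c_1\int\Gamma\chi''dt+O(\gep)$.

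For a.e. $c$, the pointwise derivative $\Gamma_c(t,c)\in[0,+\infty)$ exists for a.e. $t$. Take such a $t$ with $\chi(t)>0$, and any $b>\Gamma_c(t,c)$. For small $\gep$ the point $(t,\Gamma-\gep\chi)$ belongs to $D_{c-\gep\chi(t)/b}$. By (\ref{eqband}), the first integrand in (\ref{eqvar}) is then at least $\chi/b\geq(2-b)\chi$. Fatou's lemma yields
$$\int(2-\Gamma_c)\chi\,dt\leq c_1\int\Gamma\chi''\,dt.$$
We integrate in $c$, letting $\chi$ depend on $c$. The distributional derivative of a nondecreasing function dominates its pointwise derivative, so (\ref{eqheat}) follows.

{\it Step 3.} The function $\Gamma(\cdot,1)$ is convex, and it vanishes at $0$ with its derivative. Hence $\Gamma\geq0$. By convexity, the total variation of $\Gamma(\cdot,c)$ between $0$ and $t$ is then at most $\Gamma(0,c)+\Gamma(t,c)$. On that interval $\Gamma_t\to0$ uniformly as $(t,c)\to(0,1)$. Therefore
$$U(t,\Gamma(t,c))-t=U(0,\Gamma(0,c))+\int_0^t\left(c\sqrt{1+\Gamma_t^2(\tau,c)}-1\right)d\tau=o\big(c-1+\Gamma(t,c)\big).$$
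Inserting this in (\ref{eqplane}), at the point $(t,\Gamma(t,c))$ where $V=c$, we get
\begin{equation}\label{equpper}
\Gamma(t,c)\leq c-1+\frac\mu2t^2+o(t^2+c-1).
\end{equation}
Choose $\delta>0$ with $\delta+c_1(\mu+2\delta)<1$, and let
$$Z=\Gamma-(1+\delta)(c-1)-(\mu/2+\delta)t^2.$$
By (\ref{eqheat}), $c_1\partial^2_tZ+\partial_cZ$ is bounded below by a positive constant. Consider the rectangle $|t|\leq s$, $1<c\leq1+s^2$, with $s$ small. By (\ref{equpper}), $Z\leq-\delta s^2/4$ near its sides $|t|=s$ and $c=1+s^2$. On a rectangle $|t|\leq s$, $1+\sigma\leq c\leq1+s^2$, a fine enough mollification of $Z$ attains its maximum on those sides, since at any other maximum point $\partial_t^2$ and $\partial_c$ would both be nonpositive. So $Z\leq-\delta s^2/4$ a.e. in the whole rectangle. This is impossible near $(0,1)$, because $\Gamma\geq0$.
\end{proof}

\section{Regularity of the Hamiltonian and of the feedback}

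Throughout this section $U$ is a nonconstant $C^1$-solution in the connected open set $\Omega$, and either $n=2$ or $U$ satisfies (S). These assumptions enter only through Proposition \ref{proptraj} and Theorem \ref{thmkey}.

\begin{prop}\label{propsing}
The singular set $\Hs$ is empty.
\end{prop}
\begin{proof}
Otherwise there is a closed ball $\overline B_R(z)\subset\Omega$ such that $V>0$ in its interior and $V$ vanishes somewhere on its boundary. The function $m(r)=\min_{|x-z|=r}\log(rV(x))$ is continuous on $(0,R)$ and tends to $-\infty$ as $r\to R$. Pick $0<r_1<r_2<r_3<R$ with $m(r_2)<m(r_1)$. For small $\gep>0$, the function $m(r)+\gep/(r_3-r)$ attains its minimum over $[r_1,r_3)$ at an interior point. Thus $V$ is touched from below, at a point of $B_R(z)$, by a function $\Phi(x)=\varphi(|x-z|)$ with
$$\varphi(r)=\frac Ar\,e^{-\gep/(r_3-r)},\qquad A>0.$$
Notice that $\varphi'<-\varphi/r<0$. By Theorem \ref{thmkey}, at the contact point $\nu\perp x-z$ and $\varphi'(\varphi'+\varphi/r)\leq0$. This is a contradiction.
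\end{proof}

The next inequality is the source of all our estimates. It suits functions that are merely $C^1$, because the continuity of $\nabla U$ is enough to control it near the diagonal.

\begin{prop}\label{proptwo}
Let $\overline B_1(0)\subset\Omega$. For all $x\neq y$ in $B_1(0)$, with $m=(x+y)/2$,
\begin{equation}\label{eqtwo}
(U(x)-U(y))^2\left(\frac1{|x-y|^2}-\frac{625}{(1-|m|^2)^2}\right)\leq|\nabla U(x)|\,|\nabla U(y)|.
\end{equation}
\end{prop}
\begin{proof}
Set $\gep=1/25$, $r=|x-y|$, $d=1-|m|^2$ and $w=r^{-2}-(\gep d)^{-2}$. It suffices to consider the open set $D=\{(x,y):0<r<\gep d\}$, which is contained in $B_1(0)\times B_1(0)$. Suppose that
$$K:=\sup_D\frac{(U(x)-U(y))^2\,w(x,y)}{V(x)V(y)}>1.$$
By Proposition \ref{propsing}, $V$ is bounded away from zero on $\overline B_1(0)$. Since $\nabla U$ is uniformly continuous there, the upper limit of the quotient as $r\to0$ is at most $1$. On the rest of $\partial D$ we have $w=0$. So $K$ is attained at some $(x,y)\in D$. Put $\Delta=U(x)-U(y)\neq0$.

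We freeze $y$ and let $P$ be the first order Taylor polynomial of $U$ at $x$. Then (\ref{eqtouch}) holds at $x$, for some $\Lambda$, with
$$\Phi=\frac{(P-U(y))^2\,w(\cdot,y)}{KV(y)}.$$
In what follows the derivatives of $w$ are taken in the first variable, and $\nu=\nu(x)$. The condition $\Phi_\nu(x)=0$ reads
\begin{equation}\label{eqfirst}
w_\nu/w=-2V(x)/\Delta.
\end{equation}
Using it we compute, at $x$,
$$\frac{|\nabla\Phi|^2}{\Phi^2}=\frac{|\nabla w|^2-w_\nu^2}{w^2},\qquad\frac{\Phi_{\nu\nu}}\Phi=\frac{w_{\nu\nu}}w-\frac32\frac{w_\nu^2}{w^2}.$$
By Theorem \ref{thmkey}, either $\nabla w$ is parallel to $\nu$, or
\begin{equation}\label{eqsecond}
2w\,w_{\nu\nu}+2|\nabla w|^2\leq5w_\nu^2.
\end{equation}

Let $e=(x-y)/r$, $\tau=r^2/(\gep d)^2\in(0,1)$, $\xi=\gep\tau^{3/2}m$ and $\lambda=e\cdot\xi$. Differentiating $w$ we obtain
$$w=\frac{1-\tau}{r^2},\qquad\nabla w=-\frac2{r^3}(e+\xi),\qquad w_{\nu\nu}=\frac2{r^4}\left(4(e\cdot\nu)^2-1-k\right),$$
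where $k=\frac12\gep^2\tau^2(d+6(m\cdot\nu)^2)\in[0,3\gep^2\tau^2]$. Put $\sigma_x=(e+\xi)\cdot\nu$, and let $\beta$ be the length of the component of $e+\xi$ orthogonal to $\nu$. Then
$$\sigma_x^2+\beta^2=|e+\xi|^2=1+2\lambda+|\xi|^2,\qquad(e\cdot\nu)^2\geq1-(\beta+|\xi|)^2.$$
Inequality (\ref{eqsecond}) becomes $(1-\tau)(4(e\cdot\nu)^2-1-k)\leq3|e+\xi|^2-5\beta^2$, which implies
\begin{equation}\label{eqbeta}
(1+4\tau)\beta^2\leq3\tau+6\lambda+8\beta|\xi|+7|\xi|^2+k.
\end{equation}
If $\nabla w$ is parallel to $\nu$, then $\beta=0$ and (\ref{eqbeta}) still holds, as $|\lambda|\leq\gep\tau$.

By (\ref{eqbeta}), the number $b=\beta/\sqrt\tau$ satisfies $b^2\leq3+6\gep+8\gep b+10\gep^2$, so $b\leq2$. The last three terms in (\ref{eqbeta}) therefore add up to at most $17\gep\tau^2$. Since $\sigma_x^2\geq1+2\lambda-\beta^2$, we find
$$(1+4\tau)\sigma_x^2\geq N-4(1-2\tau)\lambda,\qquad N:=1+\tau-17\gep\tau^2\geq1.$$
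We now exchange $x$ and $y$. This changes $e$ into $-e$ and leaves $\tau$ and $\xi$ unchanged. So $\sigma_y=(-e+\xi)\cdot\nu(y)$ satisfies
$$(1+4\tau)\sigma_y^2\geq N+4(1-2\tau)\lambda.$$
Both right hand sides are positive, and the terms linear in $\lambda$ cancel in their product. Hence
$$(1+4\tau)|\sigma_x\sigma_y|\geq\sqrt{N^2-16\lambda^2}\geq N-16\lambda^2\geq1+\tau-18\gep\tau^2.$$
On the other hand, (\ref{eqfirst}) and its counterpart at $y$ give $|\sigma_x\sigma_y|=(1-\tau)^3/K$. Therefore
$$(1+4\tau)|\sigma_x\sigma_y|<(1+4\tau)(1-\tau)^3=1+\tau-\tau^2(9-11\tau+4\tau^2)\leq1+\tau-2\tau^2.$$
Since $18\gep<2$, we have reached a contradiction.
\end{proof}

We can now prove the regularity result. We apply (\ref{eqtwo}) to points on two nearby conservative trajectories. This is a version of the usual crossing argument for calibrated curves; for the regularity of differentiable solutions of the eikonal equation see Caffarelli and Crandall \cite{cc}.

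\begin{thm}\label{thmmain}
Let $\Omega\subset\R^n$ be open and connected, and let $U$ be a nonconstant $C^1$-solution in $\Omega$. Suppose that $n=2$ or that $U$ satisfies (S). Then $\nabla U$ never vanishes, and the estimates (\ref{eqmain}) hold with an absolute constant $C$ whenever $B_R(z)\subset\Omega$ and $x,y\in B_{R/2}(z)$. Moreover $|\nabla U|$ is constant along every trajectory of (\ref{eqhd}).
\end{thm}
\begin{proof}
All the constants below are absolute. Suppose first that $\overline B_1(0)\subset\Omega$, and let $r_0=1/200$. By (\ref{eqtwo}),
\begin{equation}\label{eqchord}
|U(p)-U(q)|\leq\sqrt{V(p)V(q)}\;|p-q|\,(1+C|p-q|^2),\qquad p,q\in B_{r_0}(0).
\end{equation}
Let $x_t$, $|t|\leq r$, be a conservative trajectory in $B_{r_0}(0)$. Since $U(x_r)-U(x_{-r})=2rV(x_0)$, we get $|x_r-x_{-r}|\geq2r/(1+Cr^2)$. By the parallelogram identity,
\begin{equation}\label{eqcurv}
|x_r+x_{-r}-2x_0|^2\leq4r^2-|x_r-x_{-r}|^2\leq Cr^4.
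\end{equation}
This applies to every subarc, so $|\ddot x_t|\leq C$ in the sense of distributions. In particular
\begin{equation}\label{eqdir}
|x_r-x_{-r}-2r\nu(x_0)|\leq Cr^2.
\end{equation}

Now let $x=0$ and $|y|=r^2$, with $0<r\leq r_0/2$. Let $x_t,y_t$ be conservative trajectories with $x_0=x$ and $y_0=y$. By (\ref{eqcurv}),
$$|x_r-y|^2+|x_{-r}-y|^2\leq2r^2+2(x_r+x_{-r}-2x)\cdot(x-y)+2r^4\leq2r^2+Cr^4,$$
so $|x_r-y|+|x_{-r}-y|\leq2r(1+Cr^2)$. Then (\ref{eqchord}) gives
$$2rV(x)=[U(x_r)-U(y)]+[U(y)-U(x_{-r})]\leq2r\sqrt{V(x)V(y)}\,(1+Cr^2).$$
The roles of $x$ and $y$ can be exchanged, and we conclude that
\begin{equation}\label{eqlip}
|\log V(x)-\log V(y)|\leq Cr^2=C|x-y|.
\end{equation}

To compare the directions, put $X=x_r-x_{-r}$, $Y=y_r-y_{-r}$, $p=x_r-y_{-r}$ and $q=y_r-x_{-r}$. Again by (\ref{eqchord}),
\begin{align*}
2r(V(x)+V(y))&=[U(x_r)-U(y_{-r})]+[U(y_r)-U(x_{-r})]\\
&\leq\sqrt{V(x)V(y)}\,(|p|+|q|)(1+Cr^2),
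\end{align*}
whence $|p|+|q|\geq4r/(1+Cr^2)$. We have $p+q=X+Y$ and $|X|,|Y|\leq2r$, while $|p-q|\leq Cr^2$ by (\ref{eqcurv}). Therefore
$$16r^2-Cr^4\leq(|p|+|q|)^2\leq|p+q|^2+|p-q|^2\leq16r^2-|X-Y|^2+Cr^4.$$
So $|X-Y|\leq Cr^2$, and (\ref{eqdir}) yields
\begin{equation}\label{eqhol}
|\nu(x)-\nu(y)|\leq Cr=C|x-y|^{1/2}.
\end{equation}

In the general case, every point of $B_{R/2}(z)$ is the centre of a closed ball of radius $R/4$ contained in $\Omega$. We rescale (\ref{eqlip}) and (\ref{eqhol}) to these balls, and divide the segment from $x$ to $y$ into a bounded number of short pieces. This proves (\ref{eqmain}). The last assertion follows from Proposition \ref{proptraj}(iii).
\end{proof}

\begin{cor}
\begin{itemize}
\item[(i)] In a planar domain, $U\in C^1$ is a $C^1$-solution if and only if $|\nabla U|$ is locally Lipschitz continuous and $\nabla|\nabla U|\cdot\nabla U=0$ a.e.
\item[(ii)] A $C^1$-solution in all of $\R^n$ is affine if $n=2$ or if it satisfies (S). No growth condition is needed.
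\end{itemize}
\end{cor}
\begin{proof}
For (i), combine Theorem \ref{thmmain} with Proposition \ref{proptraj}(iii). For (ii), let $R\to+\infty$ in (\ref{eqmain}).
\end{proof}

\begin{rem}
Theorem \ref{thmmain} cannot hold as stated for degenerate systems. The gauge functions in \cite[Section 5]{so} are smooth solutions of (AE) away from the origin, and their singular set is a line.
\end{rem}

\section{Explicit solutions and the limits of the theory}

In the first two subsections $\Omega=\{x\in\R^n:x_1>0\}$. We let $r>0$ and $|\theta|<\pi/2$ be the polar coordinates of $(x_1,x_2)$. All our functions are independent of $x_3,\dots,x_n$.

\subsection{A $C^1$-solution with branching trajectories.}

We glue two familiar solutions along the unit circle. Inside we take the angle $\theta$. Outside we take a solution of the eikonal equation whose level curves are involutes of the circle. Precisely, let
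\begin{equation}\label{equzero}
U_0=\theta+g(r),\qquad g(r)=\left\{\begin{array}{ll}0,&r\leq1,\\ \sqrt{r^2-1}-\arccos(1/r),\quad&r\geq1.\end{array}\right.
\end{equation}
Then $g'(r)=\sqrt{(1-r^{-2})_+}$ is continuous, nonnegative and nondecreasing. So $U_0$ is the sum of a smooth function and a convex $C^1$ function. Its Hamiltonian
$$V=\sqrt{r^{-2}+g'(r)^2}=\max\{1,1/r\}$$
is locally Lipschitz continuous, and $\nabla V\cdot\nabla U_0=0$ for $r\neq1$. By Proposition \ref{proptraj}(iii), $U_0$ is a $C^1$-solution. Looking at the radial component of the gradient we find
\begin{equation}\label{eqlower}
|\nabla U_0((1+\delta)e_1)-\nabla U_0(e_1)|\geq g'(1+\delta)\geq\sqrt\delta,\qquad0<\delta\leq1/2.
\end{equation}
Finally, $t\mapsto e_1\cos t+e_2\sin t$ and $t\mapsto e_1+te_2$, for small $t\geq0$, are two trajectories that start from $e_1$. We summarize.

\begin{prop}
For every $n\geq2$, the function (\ref{equzero}) is a locally semiconvex $C^1$-solution with empty singular set. Near $e_1$ it is not of class $C^{1,\alpha}$ for any $\alpha>1/2$, and the trajectories of (\ref{eqhd}) are not unique.
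\end{prop}

\subsection{Real analytic solutions.}

The previous example leaves open the possibility that smooth solutions satisfy a better a priori estimate. To exclude this, we replace the circle by a logarithmic spiral. For $0<\gep\leq1$ we look for a solution of the form
\begin{equation}\label{equeps}
U_\gep=\theta+\int_0^{\log r+\gep\theta}k_\gep(\zeta)\,d\zeta.
\end{equation}
Write $k=k_\gep$ and $N(k)=k^2+(1+\gep k)^2$. In the conformal coordinates $(s,\theta)$, $s=\log r$, we have
$$\partial_sU_\gep=k,\qquad\partial_\theta U_\gep=1+\gep k,\qquad\log V=-s+\tfrac12\log N(k).$$
It follows that
$$r^2\,\nabla U_\gep\cdot\nabla\log V=-k+\frac{((1+\gep^2)k+\gep)^2}{N(k)}\,k'.$$
The right hand side vanishes if $k_\gep$ is the inverse of the function
$$\zeta_\gep(k)=\int_\gep^k\frac{((1+\gep^2)\tau+\gep)^2}{\tau N(\tau)}\,d\tau,\qquad k>0.$$
The integrand is positive and analytic, and the integral diverges both at $0$ and at $+\infty$. So $k_\gep:\R\to(0,+\infty)$ is analytic and increasing, and $U_\gep$ is a real analytic solution of $\Delta_\infty U_\gep=0$ in the whole half space $\Omega$.

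We now let $\gep\to0$. For $\tau\geq\gep$ the integrand is at most $9\tau$, and it converges to $\tau/(1+\tau^2)$. Hence $\zeta_\gep(k)\to\frac12\log(1+k^2)$ for every $k>0$. Moreover $0<k_\gep\leq\gep$ on $(-\infty,0]$. By monotonicity,
$$k_\gep(\zeta)\to\sqrt{(e^{2\zeta}-1)_+}\quad\hbox{locally uniformly in }\R.$$
At $\zeta=\log r$ the limit equals $rg'(r)$. Thus $U_\gep\to U_0$ in $C^1_{loc}(\Omega)$. Together with (\ref{eqlower}), this proves the following.

\begin{thm}\label{thmsharp}
Let $n\geq2$. The functions (\ref{equeps}) are real analytic solutions of the infinity Laplace equation in $\{x_1>0\}$, and they converge to $U_0$ in $C^1_{loc}$ as $\gep\to0$. If $\omega$ is any positive function with $\liminf_{\delta\to0+}\omega(\delta)/\sqrt\delta=0$, then
$$\lim_{\gep\to0}\ \sup_{x,y\in B_{1/2}(e_1),\ x\neq y}\frac{|\nabla U_\gep(x)-\nabla U_\gep(y)|}{\omega(|x-y|)}=+\infty.$$
Hence the modulus $|x-y|^{1/2}$ in (\ref{eqmain}), which is valid for all nonconstant classical solutions, cannot be improved even for analytic ones.
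\end{thm}

\subsection{Boundary data with no $C^1$-solution.}

Let $\Omega$ be bounded. Every $f\in C(\partial\Omega)$ has a unique infinity harmonic extension $u_f\in C(\overline\Omega)$, which is the absolute minimizer with these data \cite{je}. We will use some standard properties of infinity harmonic functions, see \cite{acj}: the comparison principle on bounded sets, comparison with cones, the strong maximum principle and stability under locally uniform limits. We also need the interior estimate
\begin{equation}\label{eqoai}
\|\nabla u\|_{C^{0,\alpha_n}(B_{1/2})}\leq C_n\,\mathop{\rm osc}_{B_1}u
\end{equation}
for bounded infinity harmonic functions in $B_1\subset\R^n$, where $\alpha_n,C_n>0$ depend only on $n$. It is proved in \cite{es} for $n=2$ and in the preprint \cite{oai} for $n\geq3$. It is used nowhere else in this note.

\begin{thm}\label{thmgeneric}
Let $\Omega\subset\R^n$, $n\geq2$, be a bounded domain of class $C^1$. The set of $f\in C(\partial\Omega)$ for which $u_f$ is a $C^1$-solution is closed and nowhere dense in the uniform topology.
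\end{thm}
\begin{proof}
A locally uniform limit of $C^1$-solutions is a $C^1$-solution. Indeed the gradients converge locally uniformly by (\ref{eqoai}). Conservative trajectories through a point where the limit gradient is not zero then subconverge to a conservative trajectory, and Proposition \ref{proptraj}(i) applies. By the comparison principle, our set is therefore closed.

To see that it has no interior, assume that $0\in\partial\Omega$ with inner normal $e_n$. Given $f$ and $\gep>0$, let $f_k=f+\gep(1-k|x|)_+$. Suppose that $u_{f_k}$ is a $C^1$-solution for infinitely many $k$. The functions $w_k(x)=u_{f_k}(x/k)-f(0)$ are uniformly bounded and have equicontinuous boundary data. By comparison with cones they are equicontinuous. So a subsequence converges to a bounded $C^1$-solution $w$ in $\Pi=\{x_n>0\}$, which is continuous up to the boundary and equals $\gep(1-|x|)_+$ on $\partial\Pi$.

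We claim that $\ell:=\limsup_{|x|\to\infty}|w(x)|=0$. Take $|x_j|\to\infty$ with $|w(x_j)|\to\ell$. Again by comparison with cones, the functions $w(|x_j|\,\cdot)$ subconverge locally uniformly in $\overline\Pi\backslash\{0\}$. The limit is infinity harmonic and vanishes on $\partial\Pi\backslash\{0\}$. Its absolute value is at most $\ell$, and equals $\ell$ at some point. The strong maximum principle gives $\ell=0$.

Comparison in large half balls now shows that $w$ is invariant under the orthogonal maps that fix $e_n$. Write $x=(x',x_n)$ and $v(a,b)=w(ae_1+be_n)$, so that $w(x)=v(|x'|,x_n)$ and $v$ is even in $a$. The map $x\mapsto(|x'|,x_n)$ sends conservative trajectories of $w$ to conservative trajectories of $v$. This is true also at the times when $x'=0$, because the derivative of $x'$ vanishes there. Hence $v$ is a nonconstant $C^1$-solution in a half plane, and the planar case of Theorem \ref{thmmain} applies to it. Its gradient never vanishes, so by symmetry the half line $a=0$ is a trajectory. This trajectory is conservative, and so $v(0,\cdot)$ is a nonconstant affine function on $(0,+\infty)$. This contradicts the boundedness of $w$.
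\end{proof}

\begin{rem}
By \cite[Theorem 3.9]{so}, every $C^1$-solution is an absolute minimizer. Theorem \ref{thmgeneric} shows that the converse fails for generic continuous data, already for $H(p)=|p|$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ar} G. Aronsson, On the partial differential equation $u_x^2u_{xx}+2u_xu_yu_{xy}+u_y^2u_{yy}=0$, {\it Ark. Mat.} 7 (1968), 395--425.

\bibitem{ar2} G. Aronsson, On certain singular solutions of the partial differential equation $u_x^2u_{xx}+2u_xu_yu_{xy}+u_y^2u_{yy}=0$, {\it Manuscripta Math.} 47 (1984), 133--151.

\bibitem{acj} G. Aronsson, M. G. Crandall and P. Juutinen, A tour of the theory of absolutely minimizing functions, {\it Bull. Amer. Math. Soc.} 41 (2004), 439--505.

\bibitem{bs} S. Bergman and M. Schiffer, Kernel functions and conformal mapping, {\it Compositio Math.} 8 (1951), 205--249.

\bibitem{br} K. K. Brustad, Infinity-harmonic functions in the plane: regularity by injectivity, preprint, arXiv:2606.08257.

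\bibitem{cc} L. A. Caffarelli and M. G. Crandall, Distance functions and almost global solutions of eikonal equations, {\it Comm. Partial Differential Equations} 35 (2010), 391--414.

\bibitem{clsw} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, {\it Nonsmooth Analysis and Control Theory}, Springer, New York, 1998.

\bibitem{cr} Classical rigidity and interior regularity for the infinity Laplacian, preprint, arXiv:2612.45934.

\bibitem{ev} L. C. Evans, Estimates for smooth absolutely minimizing Lipschitz extensions, {\it Electron. J. Differential Equations} 1993, No. 03, 1--9.

\bibitem{es} L. C. Evans and O. Savin, $C^{1,\alpha}$ regularity for infinity harmonic functions in two dimensions, {\it Calc. Var. Partial Differential Equations} 32 (2008), 325--347.

\bibitem{ha} P. Hartman, {\it Ordinary Differential Equations}, Wiley, New York, 1964.

\bibitem{hu} G. Huisken, A distance comparison principle for evolving curves, {\it Asian J. Math.} 2 (1998), 127--133.

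\bibitem{hi} G. Huisken and T. Ilmanen, The inverse mean curvature flow and the Riemannian Penrose inequality, {\it J. Differential Geom.} 59 (2001), 353--437.

\bibitem{je} R. Jensen, Uniqueness of Lipschitz extensions: minimizing the sup norm of the gradient, {\it Arch. Rational Mech. Anal.} 123 (1993), 51--74.

\bibitem{kzz} H. Koch, Y. R.-Y. Zhang and Y. Zhou, An asymptotic sharp Sobolev regularity for planar infinity harmonic functions, {\it J. Math. Pures Appl.} 132 (2019), 457--482.

\bibitem{mo} R. Moser, The streamlines of $\infty$-harmonic functions obey the inverse mean curvature flow, {\it Comm. Partial Differential Equations} 47 (2022).

\bibitem{oai} OpenAI, Uniform interior $C^{1,\alpha}$ estimates for infinity-harmonic functions, preprint, October 2026, github.com/openai/math.

\bibitem{sa} O. Savin, $C^1$ regularity for infinity harmonic functions in two dimensions, {\it Arch. Ration. Mech. Anal.} 176 (2005), 351--361.

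\bibitem{so} P. Soravia, The Aronsson equation, Lyapunov functions and local Lipschitz regularity of the minimum time function, arXiv:1907.07436.

\bibitem{xu} K. Xu, Infinity-harmonic functions and inverse mean curvature flow clusters, preprint, arXiv:2607.06698.

\bibitem{yu} Y. Yu, A remark on $C^2$ infinity-harmonic functions, {\it Electron. J. Differential Equations} 2006, No. 122, 1--4.

\end{thebibliography}

\end{document}
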